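\documentclass[a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Hegselmann-Krause Dynamics Converge in Polynomial Time\\ on Almost Every Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

In this note, we determine the circles on which Hegselmann-Krause (HK) systems converge uniformly in their initial positions, and we show that for almost every perimeter the convergence time is polynomial in the number of agents. We take the influence radius as the unit of length and consider $n$ agents on a circle of perimeter $p>2$. Hegarty, Martinsson, and Wedin~\cite{HMW16} proved that every such system converges, and Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} gave another proof along the same lines. Neither proof bounds the time that this takes. It is shown in~\cite[Theorem~3.1]{HMW16} that, when $p$ may vary, no function of $n$ bounds the time at which the influence graph stops changing. The case of a fixed perimeter is posed there as an open problem.

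Let $S(n,p)$ be the worst-case time from which the influence graph is constant, and let $T(n,p,\varepsilon)$ be the worst-case time from which all agents stay within $\varepsilon$ of their limits. Our main result, Theorem~\ref{thm:main}, states that
\begin{center}
\emph{$S(n,p)$ and $T(n,p,\varepsilon)$ are finite for all $n$ and $\varepsilon$ if and only if $p$ is irrational.}
\end{center}
If $p$ is irrational and is not a Liouville number, then moreover
$$S(n,p)=O(n^5\log n)\quad\text{and}\quad T(n,p,\varepsilon)=O\big(n^5\log n+n^2\log(1/\varepsilon)\big),$$
with constants depending only on $p$. This covers almost every $p$, and for instance the unit circle with any rational influence radius less than $\pi$. Some arithmetic condition is needed, since there are irrational perimeters for which $S(n,p)$ exceeds any prescribed function of $n$ infinitely often. We do not know whether the exponent $5$ can be lowered.

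Call \emph{epoch} a maximal time interval on which the influence graph is constant. For the upper bounds we show that (1) there are $O(n^3)$ epochs, (2) during an epoch the agents approach an equilibrium at a polynomial rate, and (3) this equilibrium has no distance very close to $1$, unless $p$ is very close to a fraction with a small numerator.

For the first point, the bound given in~\cite{HMW16} is $18n^4$ changes of the graph. In Section~\ref{sec:lyapunov} we show that the Lyapunov function of~\cite{RMF08,HMW16,CFN15} controls a kinetic energy weighted by the degrees. With a variant of the argument of~\cite[Proposition~2.2]{HMW16}, this saves a factor $n$ in Section~\ref{sec:graph}.

For the second point, Section~\ref{sec:velocity} combines the linear recurrence for velocities from~\cite[Section~6]{CFN15} with a standard spectral estimate, which Martinsson~\cite{Mar16} used for HK systems in Euclidean space. For every $p>2$, rational or not, we obtain the asymptotic rate $1-1/(3pn^2)$, whereas the rate given in~\cite{CFN15} for the differences of positions is $1-n^{-n}$. We also bound the total distance travelled by the agents, previously known to be finite, by $O(pn^{7/2})$.

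The third point is the subject of Section~\ref{sec:equilibrium}. Bounds on denominators were used in a similar spirit by Chazelle~\cite{Cha14} for flocking with rational initial data. Here the initial positions are arbitrary real numbers, and the arithmetic comes from the perimeter alone. We also use the tension across a gap, which appears in the cubic lower bound of Ye and Goel~\cite{YG26} for the line.

In Section~\ref{sec:rational} we construct arbitrarily slow trajectories for each fixed rational perimeter, and Section~\ref{sec:main} assembles the main theorem. Section~\ref{sec:examples} shows that our asymptotic rate is of the right order for suitable perimeters. It also shows that the influence graph can return to an earlier value, which answers the other question about the circle in~\cite[Section~4]{HMW16}.

\subsection*{Notation}
\subsubsection*{Configurations}
Throughout, $p>2$, $n\ge2$, $0<\varepsilon<1$, and $\delta$ is the distance on $\IR/p\IZ$. We lift the agents to the line: a \emph{configuration} is a nondecreasing sequence $x=(x_i)_{i\in\IZ}$ with $x_{i+n}=x_i+p$, and an \emph{agent} is an index modulo $n$. The graph $G(x)$ has vertex set $\IZ$, and $i\sim j$ if $|x_i-x_j|\le1$. Its reduction modulo $n$ is the usual influence graph. The graph $G(x)$ also records on which side each neighbor lies, and our results hold for both versions.

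The set $N_i=\{j: j\sim i\}$ is an interval of $\IZ$ that contains $i$, and both its endpoints are nondecreasing in $i$. Since $p>2$, it contains each agent at most once, so that $d_i=|N_i|\le n$. A \emph{link} is a pair $(i,j)$ with $i<j$ and $i\sim j$. Sums over all links are taken modulo translation by $n$. The graph has a \emph{cut} if $k\not\sim k+1$ for some $k$.

We fix a partition of the circle into $\lceil p\rceil<3p/2$ half-open \emph{arcs} of equal length. This length lies in $(2/3,1]$. Hence agents in the same arc are neighbors, and the neighbors of an agent lie in at most five arcs.

\subsubsection*{The averaging operator}
To a graph $G=G(x)$ we associate
$$(Pz)_i=\frac1{d_i}\sum_{j\in N_i}z_j\qquad\text{and}\qquad \cE(z)=\sum_{\text{links }(i,j)}(z_j-z_i)^2 .$$
Here $z$ is any configuration or any \emph{periodic} sequence, that is, one with $z_{i+n}=z_i$. As the endpoints of $N_i$ are nondecreasing, $P$ maps configurations to configurations. On periodic sequences $P$ is self-adjoint for the inner product $\langle u,w\rangle=\sum_{i\in[n]}d_iu_iw_i$, whose norm satisfies $|u_i|\le\norm u$. For periodic $u$, summation by parts gives
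\begin{equation}\label{eq:parts}
\sum_{\text{links }(i,j)}(z_j-z_i)(u_j-u_i)=\langle z-Pz,u\rangle .
\end{equation}
In particular $\cE(u)=\langle (I-P)u,u\rangle$.

\subsubsection*{The dynamics}
Write $G_t=G(x(t))$, and let $P_t$ and $\norm\cdot_t$ be the corresponding operator and norm. The HK dynamics are given by $x(t+1)=P_t\,x(t)$. The \emph{velocity} $v(t)=x(t+1)-x(t)$ is periodic, and $\norm{v(t)}_t\le n$ because $|v_i(t)|\le1$.

We define $S(n,p)$ as the least $t_0$ such that every trajectory satisfies $G_t=G_{t_0}$ for all $t\ge t_0$. Likewise $T(n,p,\varepsilon)$ is the least $t_0$ such that every trajectory satisfies $\delta(x_i(t),x_i(\infty))\le\varepsilon$ for all $i$ and all $t\ge t_0$. Either quantity is infinite if there is no such $t_0$.

\section{Weighted kinetic energy}\label{sec:lyapunov}

We first show that the spectrum of $P$ stays away from $-1$, uniformly in $n$ and $p$.

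\begin{prop}\label{prop:bottom}
For the graph of any configuration and any periodic $u$,
$$\langle (I+P)u,u\rangle\ge\norm u^2/17 .$$
\end{prop}

\begin{proof}
Let $\sigma=\sum_{i\in[n]}\sum_{j\in N_i}(u_i+u_j)^2=2\langle(I+P)u,u\rangle$, and let $n_i$ be the number of agents in the arc of $i$. If $X$ is the set of agents in one arc, then $\sum_{i,j\in X}(u_i+u_j)^2\ge2|X|\sum_{i\in X}u_i^2$. Summing over the arcs gives $\sum_{i\in[n]}n_iu_i^2\le\sigma/2$.

Assign each ordered pair $(i,j)$ of neighboring agents to an endpoint $k\in\{i,j\}$ for which $n_k$ is largest. Then
$$u_i^2+u_j^2\le2(u_i+u_j)^2+3u_k^2 .$$
An agent $k$ has at most $5n_k$ neighbors $l$ with $n_l\le n_k$, so at most $10n_k$ pairs are assigned to it. Summing over all pairs, we get
\[2\norm u^2\le2\sigma+30\sum_{k\in[n]}n_ku_k^2\le17\sigma .\qedhere\]
\end{proof}

Consider the Lyapunov function
$$W(t)=\sum_{1\le i<j\le n}\min\big(1,\delta(x_i(t),x_j(t))^2\big).$$
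Fix $t$, write $x=x(t)$ and $v=v(t)$, and let $P$, $\cE$ and the inner product be those of $G_t$. Two agents that are not neighbors in $G_t$ contribute $1$ to $W(t)$ and at most $1$ to $W(t+1)$. The other pairs contribute $\cE(x)$ to $W(t)$ and at most $\cE(x+v)$ to $W(t+1)$. By~\eqref{eq:parts},
$$W(t)-W(t+1)\ge\cE(x)-\cE(x+v)=2\norm v^2-\langle(I-P)v,v\rangle=\langle(I+P)v,v\rangle .$$
As $0\le W\le n(n-1)/2$, Proposition~\ref{prop:bottom} yields the following bound.

\begin{thm}\label{thm:energy}
Every trajectory satisfies $\displaystyle\sum_{t\in\IN}\norm{v(t)}_t^2\le\frac{17}2\,n(n-1)$.
\end{thm}

\section{The number of topological changes}\label{sec:graph}

Each change of the graph uses up an amount of order at least $1/n$ of the weighted kinetic energy.

\begin{prop}\label{prop:change}
If $G_{t+1}\ne G_t$, then $\norm{v(t)}_t^2+\norm{v(t+1)}_{t+1}^2\ge 1/(10n)$.
\end{prop}

\begin{proof}
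We omit the time $t$ and mark quantities at time $t+1$ with a prime. Among the endpoints of the links that appear or disappear, choose $i$ with $v_i$ maximal; this is possible because $v$ is periodic. Let
$$R=\sum_{j\in N_i'\setminus N_i}(x_j'-x_i')+\sum_{j\in N_i\setminus N_i'}(x_i'-x_j').$$
At least one index $j$ occurs in $R$, and every such $j$ satisfies $v_j\le v_i$. If $j>i$, the distance between $i$ and $j$ has not increased. So $j\in N_i'\setminus N_i$, and its term is nonnegative and greater than $1-2\norm v$. If $j<i$, the distance has not decreased. So $j\in N_i\setminus N_i'$, and its term is greater than $1$. Therefore $R>1-2\norm v$.

On the other hand $d_ix_i'=\sum_{j\in N_i}x_j$, so that
$$R=d_i'v_i'-\sum_{j\in N_i}(x_j'-x_i')=d_i'v_i'-\sum_{j\in N_i}v_j\le\sqrt n\,\big(\norm{v'}'+\norm v\big).$$
Hence $1\le\sqrt n\,(3\norm v+\norm{v'}')$, and the Cauchy-Schwarz inequality finishes the proof.
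\end{proof}

When we sum this inequality over the changes, each term of the series in Theorem~\ref{thm:energy} is used at most twice. So there are at most $170n^2(n-1)$ changes.

\begin{thm}\label{thm:epochs}
Every trajectory has at most $170n^3$ epochs.
\end{thm}

\section{The vector of velocities}\label{sec:velocity}

In this section $P$, $\cE$ and the norm are those of a fixed epoch, which starts at time $s$. Let $H$ be the orthogonal complement of $\ker(I-P)$ in the space of periodic sequences. It is invariant under $P$. We set
$$\tau=3pn^2 .$$

\begin{lem}\label{lem:gap}
For all $u\in H$ we have $\norm{Pu}\le(1-1/\tau)\norm u$.
\end{lem}

\begin{proof}
The kernel of $I-P$ consists of the periodic sequences that are constant on each connected component of the influence graph. So $u$ has weighted mean zero on each component, and every agent $i$ is connected to an agent $j$ with $u_iu_j\le0$. A shortest path from $i$ to $j$ contains at most two agents of each arc, and hence has fewer than $3p$ links. It follows that $u_i^2\le(u_i-u_j)^2\le3p\,\cE(u)$, and so $\norm u^2\le\tau\cE(u)$. Together with Proposition~\ref{prop:bottom}, this places the eigenvalues of $P$ on $H$ in $[-16/17,\,1-1/\tau]$. Finally, $\tau>17$.
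\end{proof}

\begin{prop}\label{prop:limit}
The sequence $(P^kx(s))_{k\in\IN}$ converges to a configuration $y$ with $Py=y$. For every time $t$ in the epoch and every $k\in\IN$,
$$v(t)=P^{t-s}v(s)\in H\qquad\text{and}\qquad\norm{P^kx(t)-y}\le\tau\norm{v(t)} .$$
\end{prop}

\begin{proof}
Applying~\eqref{eq:parts} to $z=x(s)$ and $u\in\ker(I-P)$ shows that $v(s)\in H$. During the epoch $x(t)=P^{t-s}x(s)$, so $v(t)=(P-I)x(t)=P^{t-s}v(s)$. By Lemma~\ref{lem:gap}, the sequence $P^kx(s)=x(s)+\sum_{l<k}P^lv(s)$ converges. Its limit $y$ is a configuration fixed by $P$, and $y-P^kx(t)=\sum_{l\ge k}P^lv(t)$ has norm at most $\tau\norm{v(t)}$.
\end{proof}

We call $y$ the \emph{equilibrium} of the epoch. Note that $G(y)$ need not be the graph of the epoch.

\begin{thm}\label{thm:allp}
For every $p>2$, every trajectory converges. If its last epoch starts at time $t_0$, then
\begin{equation}\label{eq:rate}
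|x_i(t)-x_i(\infty)|\le\tau n\,(1-1/\tau)^{t-t_0}\qquad\text{for all }t\ge t_0 .
\end{equation}
Moreover, the total distance travelled $K_1=\sum_{t\in\IN}\sum_{i\in[n]}|v_i(t)|$ is at most $115\,p\,n^{7/2}$.
\end{thm}

\begin{proof}
There is a last epoch by Theorem~\ref{thm:epochs}. Applying Lemma~\ref{lem:gap} and Proposition~\ref{prop:limit} to it gives the convergence and~\eqref{eq:rate}.

Let $a_t=\norm{v(t)}_t$. Within an epoch $E$ we have $a_{t+1}\le(1-1/\tau)a_t$, so
$$\Big(\sum_{t\in E}a_t\Big)^2\le2\sum_{t\in E}a_t\sum_{t'\in E,\ t'\ge t}a_{t'}\le2\tau\sum_{t\in E}a_t^2 .$$
The Cauchy-Schwarz inequality over the epochs and Theorems~\ref{thm:energy} and~\ref{thm:epochs} now give
$$\Big(\sum_{t\in\IN}a_t\Big)^2\le170n^3\cdot2\tau\cdot\tfrac{17}2n^2=8670\,pn^7 .$$
The agents of one arc contribute at most $1$ to $\sum_i1/d_i$. Hence $\sum_i|v_i(t)|\le(3p/2)^{1/2}a_t$, and $K_1^2\le13005\,p^2n^7$.
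\end{proof}

\section{The equilibrium of an epoch}\label{sec:equilibrium}

We now bound the length of a finite epoch. We keep the notation of Section~\ref{sec:velocity} and assume throughout this section that the graph of the epoch has no cut, which implies $p\le n$.

A \emph{block} is a maximal interval of $\IZ$ on which $i\mapsto N_i$ is constant. Since $y=Py$, the equilibrium is constant on each block. The number of blocks modulo translation by $n$ is
$$m=|\{k\in[n]: N_k\ne N_{k+1}\}|,\qquad 1\le m\le n .$$
We show that the denominators occurring in $y$ have $O(m\log n)$ digits, and that in a long epoch the spectral gap is at least proportional to $m$. The two factors $m$ will cancel.

\begin{prop}\label{prop:denominator}
There is an integer $b$ with $1\le b\le(2n)^{m-1}$ such that $b(y_j-y_i)\in p\IZ$ for all $i,j$.
\end{prop}

\begin{proof}
Number $m$ consecutive blocks from $1$ to $m$, and let $z_1,\dots,z_m$ be the values of $y$ on them. After adding a constant to $y$, we may assume $z_m=0$. Say that $j\in\IZ$ has type $c$ if it lies in block $c$ modulo $n$; then $y_j\in z_c+p\IZ$. This settles the case $m=1$, so let $m\ge2$.

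For $a<m$, let $i$ be the last index of block $a$, and let $e_{ac}$ be the number of elements of $N_i$ of type $c$. Then $\sum_ce_{ac}=d_i\le n$, and $e_{a,a+1}\ge1$ because there is no cut. The equation $y_i=(Py)_i$ gives
$$\sum_{c=1}^me_{ac}(z_a-z_c)\in p\IZ\qquad(1\le a<m).$$
The left-hand sides define a square integer matrix $\Lambda$ acting on $(z_1,\dots,z_{m-1})$. Each row of $\Lambda$ has $\ell^1$-norm at most $2n$, so $|\det\Lambda|\le(2n)^{m-1}$.

Suppose that $\Lambda w=0$ with $w\ne0$. Put $w_m=0$, and let $a$ be the largest index at which $|w_a|$ is maximal. Then $a<m$, and $w_a$ is a convex combination of the $w_c$ with a positive weight on $w_{a+1}$. This is impossible since $|w_{a+1}|<|w_a|$. So $\Lambda$ is invertible, and by Cramer's rule we may take $b=|\det\Lambda|$.
\end{proof}

The \emph{tension} of $y$ between $k$ and $k+1$ is
$$\theta_k=\sum_{i\le k<j,\ i\sim j}(y_j-y_i).$$
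We have $\theta_k-\theta_{k-1}=\sum_{j\in N_k}(y_j-y_k)=0$, so all tensions have a common value $\theta$. Writing the length of a link as the sum of the gaps that it spans, we find
\begin{equation}\label{eq:tension}
\cE(y)=\sum_{k\in[n]}(y_{k+1}-y_k)\,\theta_k=p\,\theta .
\end{equation}

Call the epoch \emph{calm} if $\tau\norm{v(t)}\le1/8$ at one of its times $t$. In that case $|x_i(t)-y_i|\le1/8$ for all $i$ by Proposition~\ref{prop:limit}. Hence, for $i<j$,
\begin{equation}\label{eq:calm}
i\sim j\ \Rightarrow\ y_j-y_i\le5/4\qquad\text{and}\qquad i\not\sim j\ \Rightarrow\ y_j-y_i>3/4 .
\end{equation}

\begin{lem}\label{lem:tension}
If the epoch is calm, then $\theta\ge m/(22p)$.
\end{lem}

\begin{proof}
Suppose that $N_k\ne N_{k+1}$. Since $k\sim k+1$, either some $j>k+1$ lies in $N_{k+1}\setminus N_k$, or some $j<k$ lies in $N_k\setminus N_{k+1}$. In the first case, \eqref{eq:calm} shows that one of the links $(k,k+1)$ and $(k+1,j)$ has length greater than $3/8$ in $y$. In the second case, the same holds for one of $(j,k)$ and $(k,k+1)$. A link $(i,j)$ can be obtained in this way only from $k\in\{i-1,i,j\}$. Thus $\cE(y)\ge(m/3)(3/8)^2\ge m/22$, and we conclude by~\eqref{eq:tension}.
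\end{proof}

\begin{prop}\label{prop:gap}
If the epoch is calm, then for all $u\in H$,
$$\norm{Pu}\le\Big(1-\frac m{88p^2n^2}\Big)\norm u .$$
\end{prop}

\begin{proof}
We compare $u$ with the periodic sequence
$$U_k=\frac1\theta\sum_{i\le k<j,\ i\sim j}(y_j-y_i)\,u_i .$$
Using $\sum_{j\in N_k}(y_j-y_k)=0$, we get
$$\theta\,(U_k-U_{k-1})=\sum_{j>k,\ j\sim k}(y_j-y_k)u_k-\sum_{i<k,\ i\sim k}(y_k-y_i)u_i=\sum_{i<k,\ i\sim k}(y_k-y_i)(u_k-u_i).$$
By the Cauchy-Schwarz inequality and~\eqref{eq:tension}, $\sum_{k\in[n]}|U_k-U_{k-1}|\le(p\,\cE(u)/\theta)^{1/2}$. With $\mathbf 1$ the constant sequence, this gives
$$\norm{U-U_0\mathbf 1}^2\le\frac{pn^2}\theta\,\cE(u).$$

Next, $i\le k<j$ and $i\sim j$ imply $i\sim k$. So $U_k$ is a convex combination of the $u_i$ with $i\le k$ and $i\sim k$, and by~\eqref{eq:calm} each weight is at most $5n/(4\theta)$. By convexity,
$$(u_k-U_k)^2\le\frac{5n}{4\theta}\sum_{i<k,\ i\sim k}(u_k-u_i)^2,\qquad\text{whence}\qquad\norm{u-U}^2\le\frac{5n^2}{4\theta}\,\cE(u).$$
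As $u$ is orthogonal to $\mathbf 1$, these two estimates and Lemma~\ref{lem:tension} give
$$\norm u^2\le\norm{u-U_0\mathbf 1}^2\le\Big(\frac52+2p\Big)\frac{n^2}\theta\,\cE(u)\le\frac{4pn^2}\theta\,\cE(u)\le\frac{88p^2n^2}m\,\cE(u).$$
This bounds the eigenvalues of $P$ on $H$ from above. Proposition~\ref{prop:bottom} bounds them from below, since $m/(88p^2n^2)\le1/17$.
\end{proof}

The arithmetic of the perimeter enters through the least real number $\mu=\mu(n,p)\ge1$ such that
\begin{equation}\label{eq:mu}
|ap-b|\ge(2b)^{-\mu}\qquad\text{for all integers $a$ and $b$ with }1\le b\le(2n)^n .
\end{equation}
This number exists unless $p$ is a fraction with numerator at most $(2n)^n$, in which case we set $\mu(n,p)=\infty$.

\begin{prop}\label{prop:length}
A finite epoch without a cut lasts at most $530\,\mu(n,p)\,p^2n^2\log(2n)$ steps.
\end{prop}

\begin{proof}
We may assume that $\mu=\mu(n,p)$ is finite. Let $e$ be the last time of the epoch. Recall that $\norm{v(s)}\le n$, and note that $\tau n\le3n^4$ because $p\le n$.

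If the epoch is not calm, then $1/8<\tau\norm{v(e)}\le\tau n(1-1/\tau)^{e-s}$. Hence $e-s\le\tau\log(24n^4)\le15pn^2\log(2n)$.

Suppose now that it is calm, and let $\eta=(2n)^{-2\mu m}$. By Proposition~\ref{prop:denominator}, each difference $y_j-y_i$ has the form $ap/b$ with $a\in\IZ$ and $2\le 2b\le(2n)^m$. Therefore
$$|y_j-y_i-1|=\frac{|ap-b|}b\ge2(2b)^{-\mu-1}\ge2\eta .$$
Consequently every configuration $z$ with $\norm{z-y}<\eta$ satisfies $G(z)=G(y)$.

Assume that $\tau\norm{v(e)}<\eta$. By Proposition~\ref{prop:limit}, all the configurations $P^kx(e)$ with $k\ge0$ then have the same graph, namely $G_e$. By induction $x(e+k)=P^kx(e)$ for all $k$, and the epoch is infinite, contrary to our hypothesis. So, by Proposition~\ref{prop:gap},
$$\eta\le\tau\norm{v(e)}\le3n^4\exp\Big(-\frac{(e-s)\,m}{88p^2n^2}\Big).$$
Taking logarithms, we obtain
$$e-s\le88p^2n^2\Big(\frac4m+2\mu\Big)\log(2n)\le528\,\mu\,p^2n^2\log(2n).$$
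In both cases the length $e-s+1$ satisfies the stated bound.
\end{proof}

\section{Rational perimeters}\label{sec:rational}

When the perimeter is rational, an equilibrium may have links of length exactly $1$. We perturb such an equilibrium along two eigenvectors. The first one shortens these links. The second one has a much smaller amplitude but decays more slowly, and it breaks them at a time of our choice. Let
$$\varepsilon_p=\frac{p-2}{5(p+2)} .$$

\begin{prop}\label{prop:rational}
Let $p_0>2$ be a rational number with denominator $q$, let $h=\lfloor p_0/2\rfloor+1$, and let $n$ be a positive multiple of $3h^2q$. For every $k\in\IN$ there is a neighborhood of $p_0$ in which every $p$ satisfies
$$S(n,p)\ge k\qquad\text{and}\qquad T(n,p,\varepsilon_p)\ge k .$$
In particular $S(n,p_0)=T(n,p_0,\varepsilon_{p_0})=\infty$.
\end{prop}

\begin{proof}
Let $\ell=p_0/h-1$ and $M=n/h$. Then $(p_0-2)/(p_0+2)\le\ell<1$, and
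$$a=2M\ell/3,\qquad b=M(1-\ell),\qquad c=M\ell/3$$
are positive integers with sum $M$.

\smallskip\noindent\emph{The equilibrium.}
A \emph{group} consists of three clusters $A,B,C$ of $a,b,c$ agents at the positions $0,\ell/3,\ell$. Repeating the group with period $1+\ell$, we get a configuration $y$ of $n$ agents for the perimeter $p_0$. In $G=G(y)$ each group is a clique. The only other links join the cluster $C$ of a group to the cluster $A$ of the next one; we call them \emph{bridges}. The bridges have length exactly $1$, and no other distance in $y$ equals $1$. For $i$ in $A$, $B$ and $C$, the sum $\sum_{j\in N_i}(y_j-y_i)$ equals
$$\frac{b\ell}3+c\ell-c,\qquad-\frac{a\ell}3+\frac{2c\ell}3,\qquad a-a\ell-\frac{2b\ell}3,$$
respectively. All three vanish, so the operator $P$ of $G$ satisfies $Py=y$.

\smallskip\noindent\emph{Two eigenvectors.}
Consider the sequences that take the same three values $(u_A,u_B,u_C)$ in every group. On this space $P$ is self-adjoint and acts by the matrix
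$$\diag(M+c,\,M,\,M+a)^{-1}\begin{pmatrix}1&1&2\\1&1&1\\2&1&1\end{pmatrix}\diag(a,b,c).$$
The middle factor has determinant $-1$, and the trace of the product is $\frac a{M+c}+\frac bM+\frac c{M+a}<1$. One eigenvalue is $1$, so the other two have a negative product and a negative sum. We may thus write them as $\lambda$ and $-\nu$ with $0<\lambda<\nu$, and $\nu<1$ by Proposition~\ref{prop:bottom}.

If an eigenvector $u$ satisfies $u_A=u_C$, then $(Pu)_A-u_A=(Pu)_C-u_C$, that is,
$$\frac{b\,(u_B-u_A)}{M+c}=\frac{b\,(u_B-u_A)}{M+a}.$$
As $a\ne c$, this forces $u$ to be constant. Hence $\lambda$ and $-\nu$ have eigenvectors $w$ and $w'$ with $w_A-w_C=w'_A-w'_C=1$.

\smallskip\noindent\emph{The trajectory.}
We may assume that $k$ is even and positive. Let $\kappa=(\lambda/\nu)^{1/2}<1$, let $\alpha>0$ be small, and let $p$ satisfy
\begin{equation}\label{eq:nbhd}
|p/p_0-1|<\alpha\lambda^k(1-\kappa).
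\end{equation}
Define
$$z(t)=\frac p{p_0}\,y-\alpha\lambda^t\,w+\alpha\kappa^{2k-1}(-\nu)^t\,w',$$
so that $z(t+1)=Pz(t)$. The gaps between consecutive clusters in $z(t)$ differ from those in $y$ by $O(\alpha)$, uniformly in $t$. We take $\alpha$ so small that $p>2$ and $\varepsilon_p<\ell/4$, and that the following holds for all $t$: the sequence $z(t)$ is a configuration for the perimeter $p$, its groups have width greater than $\ell/2$, and all its distances other than the lengths of the bridges lie strictly on the same side of $1$ as in $y$.

The length of the bridges in $z(t)$ is
$$\frac p{p_0}-\alpha\lambda^t\Big(1-(-1)^t\kappa^{2(k-t)-1}\Big).$$
The term in parentheses is at least $1-\kappa$ for $t<k$, and it equals $1-1/\kappa<-(1-\kappa)$ for $t=k$. By~\eqref{eq:nbhd}, the length is less than $1$ for $t<k$ and greater than $1$ for $t=k$.

It follows that $z(0),\dots,z(k)$ is the beginning of an HK trajectory, with $G_t=G$ for $t<k$, and that $G_k$ is the disjoint union of the cliques formed by the groups. So $S(n,p)\ge k$. At time $k+1$ each group collapses to a point. These points are $p/h>1$ apart and never move again. At time $k$, one of the clusters $A$ and $C$ is therefore farther than $\ell/4>\varepsilon_p$ from its limit, and so $T(n,p,\varepsilon_p)\ge k$.
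\end{proof}

\section{Convergence time of the HK dynamics on the circle}\label{sec:main}

It remains to deal with cuts. For this we use the theorem of~\cite{BBCN13,MT13} that an HK system of $n$ agents on the line stops moving after $O(n^3)$ steps, whatever its initial positions.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that for all $p>2$, $n\ge2$ and $0<\varepsilon<1$, with $\mu(n,p)$ defined by~\eqref{eq:mu},
\begin{equation}\label{eq:main}
\begin{split}
S(n,p)&\le C\mu(n,p)\,p^2n^5\log n,\\
T(n,p,\varepsilon)&\le C\mu(n,p)\,p^2n^5\log n+3pn^2\log(1/\varepsilon).
\end{split}
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $p$ is irrational, then $S(n,p)$ and $T(n,p,\varepsilon)$ are finite for all $n$ and $\varepsilon$. If $p$ is rational, then $S(n,p)=T(n,p,\varepsilon_p)=\infty$ for infinitely many $n$.
\item If $p$ is irrational and not a Liouville number, then there is a constant $C_p$ such that
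$$S(n,p)\le C_p\,n^5\log n\quad\text{and}\quad T(n,p,\varepsilon)\le C_p\,n^5\log n+3pn^2\log(1/\varepsilon).$$
\item For every function $f:\IN\to\IN$ there is a dense $G_\delta$ subset of $(2,\infty)$, consisting of irrational numbers, on which $S(n,p)$ and $T(n,p,\varepsilon_p)$ exceed $f(n)$ for infinitely many $n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $t_1$ be the first time at which a given trajectory has a cut or is in its last epoch. The time before $t_1$ is a union of finite epochs without a cut. By Theorem~\ref{thm:epochs} and Proposition~\ref{prop:length},
$$t_1\le170n^3\cdot530\,\mu(n,p)\,p^2n^2\log(2n).$$
Suppose that $k\not\sim k+1$ at time $t_1$. Then $x_k$ cannot increase and $x_{k+1}$ cannot decrease, so the cut persists. The agents $k+1,\dots,k+n$ thus form an HK system on the line, and they stop after $O(n^3)$ further steps. This proves the bound on $S(n,p)$. By~\eqref{eq:rate} we have $T(n,p,\varepsilon)\le S(n,p)+\lceil\tau\log(\tau n/\varepsilon)\rceil$, which gives the second bound in~\eqref{eq:main} after increasing $C$.

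If $p$ is irrational, then $\mu(n,p)$ is finite for every $n$. So (1) follows from~\eqref{eq:main} and Proposition~\ref{prop:rational}.

The hypothesis of (2) means that there are $c,\gamma>0$ with $|ap-b|\ge c\,a^{-\gamma}$ for all integers $a\ge1$ and $b$. In~\eqref{eq:mu} only the pairs with $|ap-b|<1$ matter, and these satisfy $1\le a\le b$. Hence $\mu(n,p)\le\max(1,\gamma,\log_2(1/c))$ for all $n$, which proves (2).

For (3), let $V_N$ be the interior of the set of those $p>2$ for which $S(n,p)$ and $T(n,p,\varepsilon_p)$ both exceed $f(n)$ for some $n\ge N$. By Proposition~\ref{prop:rational}, $V_N$ contains every rational number greater than $2$, so it is dense. By Baire's theorem, the irrational points of $\bigcap_NV_N$ form a dense $G_\delta$ set.
\end{proof}

The Liouville numbers form a null set, so (2) applies to almost every perimeter. It applies to every algebraic irrational $p>2$ by Liouville's theorem. It also applies to every rational multiple $p>2$ of $\pi$, since Mahler~\cite{Mah53} proved that $\pi$ is not a Liouville number.

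\section{Two examples}\label{sec:examples}

Our first example shows that the coefficient $3pn^2$ in~\eqref{eq:main}, and hence the value of $\tau$ in~\eqref{eq:rate}, cannot in general be improved by more than a constant factor. It is a circular version of the dumbbell of Wedin and Hegarty~\cite{WH15}.

\begin{prop}
Let $1\le k<M$ be integers and let $n=2(M+k+1)$. There is a nonempty open interval of perimeters $p>2$, contained in $(2k-2,2k+1)$, on which
$$\liminf_{\varepsilon\to0}\frac{T(n,p,\varepsilon)}{\log(1/\varepsilon)}\ge\frac{pn^2}{256}.$$
\end{prop}

\begin{proof}
Take $g$ with $\frac{M+2}{M+3}<g<1$, and set $\alpha=g/(M+2)$ and $p=2(kg+2\alpha)$. Then $\alpha<1/4$ and $g+\alpha>1$, and $p$ lies in the stated range. Place $M$ agents at $0$ and one agent at each of $\alpha,\alpha+g,\dots,\alpha+kg$, and repeat this with period $p/2$. The influence graph of the resulting configuration $y$ consists of two cliques of size $M+2$ joined by two paths of $k$ links. No distance in $y$ equals $1$, and $Py=y$ because $(M+2)\alpha=g$.

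Let $u$ be equal to $1$ on one clique and to $-1$ on the other, and let it be linear along the paths. By symmetry $u$ is orthogonal to the constants. Moreover $\cE(u)=8/k$ and $\norm u^2\ge2(M+2)^2$. Since $n\le4M$ and $p\le3k$, the operator $P$ has an eigenvalue $\lambda<1$ with
$$1-\lambda\le\frac4{k(M+2)^2}\le\min\Big(\frac14,\frac{192}{pn^2}\Big).$$
For a sufficiently small eigenvector $w$ of $\lambda$, the sequence $y+\lambda^tw$ is an HK trajectory. The claim follows because $\log(1/\lambda)\le(1-\lambda)/\lambda\le256/(pn^2)$.
\end{proof}

The second example concerns the question in~\cite[Section~4]{HMW16} of whether the influence graph can return to a value that it has left. Take $p>4$, and place $17$ agents at $0$, one agent at each of $\pm\xi$, and ten agents at each of $\pm\zeta$. Starting from $\xi(0)=1/2$ and $\zeta(0)=3/2$, we get $\xi(1)=15/29$ and $\zeta(1)=31/22$. For $t=1,2$ the update reads
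$$\xi(t+1)=\frac{10\zeta(t)+\xi(t)}{28},\qquad\zeta(t+1)=\frac{10\zeta(t)+\xi(t)}{11}.$$
This gives $(\xi,\zeta)=(0.521\ldots,\,1.328\ldots)$ at time $2$ and $(\xi,\zeta)=(0.492\ldots,\,1.254\ldots)$ at time $3$. The link between the two single agents is lost at time $1$ and restored at time $3$, and no other link changes. Hence $G_0=G_3\ne G_1$.

\end{document}
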